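# TERM PARTITIONS, SHIFTED BLOCKS, AND GENERALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nienhuys-Cheng and Flach ordered the term partitions of a clause, and showed that one partition is above another exactly when the clause induced by the second is an instance of the clause induced by the first. Here, as in their work, a clause is a sequence of literals. We give a short, self-contained proof of this theorem. The ordering says that every block of the lower partition is a union of *shifted* blocks of the higher one. From this description the substitution can be written down directly, without induction or auxiliary mappings. We also derive their results on the completeness of absorption with a unit clause, and on the incomparability of the resulting clauses when each variable of the added literal also occurs in another literal.

**Keywords** Term partition, substitution, generalization, inverse resolution.

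## 1. Introduction

Nienhuys-Cheng and Flach (1991) used term partitions to analyse the absorption operator of Muggleton and Buntine (1988). To generalize a clause C, one selects non-nested term occurrences which together contain all its variable occurrences. One then groups occurrences of equal terms into blocks and writes a different variable for each block. A partition Π thus induces a clause C(Π).

They defined a relation Π≥Ω between partitions of the same clause by two conditions on positions. Their main result (their theorems 4 and 5) is that Π≥Ω holds iff C(Π)σ=C(Ω) for some substitution σ. Two examples suggest a direct reason for this. In both, C=P(f(g(a),z), f(g(a),z), g(a)), and Π has the blocks B₁={⟨1⟩,⟨2⟩} and B₂={⟨3⟩}, so that C(Π)=P(u,u,v).

(*i*) Let Ω have the blocks D₁={⟨1,1⟩,⟨2,1⟩,⟨3⟩} and D₂={⟨1,2⟩,⟨2,2⟩}, so that C(Ω)=P(f(w,y),f(w,y),w). Appending 1 to the positions of B₁ takes the whole block into D₁, and appending 2 takes it into D₂. The block B₂ lies in D₁ already. These three inclusions account for all positions of Ω, and they spell out the substitution {u/f(w,y), v/w}.

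(*ii*) Now remove ⟨2,1⟩ from D₁ and make it a block of its own. The induced clause is P(f(w,y),f(w′,y),w). No block of Π can be moved into the new block by appending a sequence, and the induced clause is not an instance of P(u,u,v).

This raises two questions:

- Can the substitution always be read off from such inclusions?
- Can it be verified without the theory of consistent term mappings on which the original proof rests?

The answer to both is yes. Section 2 gives the definitions. Section 3 proves the theorem and deduces that ≥ is a partial ordering. Section 4 treats absorption and compares our proof with earlier arguments. No result of earlier work is used in the proofs.

## 2. Positions and term partitions

A *clause* is a sequence L₁∨…∨Lₙ of first-order literals, and two clauses are equal if they are equal as sequences. A clause E is a *generalization* of F if Eσ=F for some substitution σ. These are the conventions of Nienhuys-Cheng and Flach; we are not concerned with subsumption between sets of literals.

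### 2.1 Positions

We view clauses and terms as ordered trees. A *position* is the sequence of branch numbers leading from the root to a node, and the root has position ⟨⟩. In a unit clause the literal is the root. Since a position determines the term standing there, we identify a term occurrence with its position.

We write pr for the concatenation of p and r, and call p a *prefix* of pr; here r may be empty. If t stands at p, then the subterm at r in t stands at pr. A set of positions is *minimal* if no member is a proper prefix of another. Two prefixes of one position are always nested, so a position has at most one prefix in a minimal set.

To *put* a term at a position is to replace the term standing there by it. This can be done independently at all positions of a minimal set.

**Definition.** For a set B of positions and a sequence r, the set Br={pr | p∈B} is a *shift* of B.

### 2.2 Term partitions and induced clauses

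**Definition.** A set T of term positions of a clause C is *admissible* if it is minimal and every variable position of C has a prefix in T. A *term partition* of C is a partition Π of an admissible set into non-empty blocks, such that the same term $t_B$ stands at all positions of a block B. Given distinct variables $x_B$, the *induced clause* C(Π) is C with $x_B$ put at the positions of B, for every block B.

The passage from C to C(Π) is called an *inverse substitution*. The names $x_B$ are arbitrary, and may occur in C.

By admissibility, no variable occurrence of C survives the replacement. The variables of C(Π) are therefore the $x_B$, and $x_B$ stands exactly at the positions of B. So, for every substitution σ,

(∗) C(Π)σ is C with $x_B\sigma$ put at the positions of B, for every block B,

and all variable occurrences of C(Π)σ lie inside these copies of the terms $x_B\sigma$.

## 3. Comparing term partitions

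Let Π and Ω be term partitions of C, on admissible sets T and S respectively. We write B for blocks of Π and D for blocks of Ω. Their variables are $x_B$ and $y_D$.

**Definition.** Π≥Ω means:

1) Every position in S has a prefix in T.
2) If p∈B and pr∈D, then Br⊆D.

This is the relation of Nienhuys-Cheng and Flach. They express 2) by asking for numberings B={p₁,…,pₙ} and D={q₁,…,qₘ} with m≥n, p₁=p, and qᵢ=pᵢr for i≤n. Since p₁r,…,pₙr are distinct, such numberings exist iff Br⊆D.

**Theorem 1.** For term partitions Π and Ω of a clause C, the following are equivalent.

(a) Π≥Ω.

(b) Every block of Ω is a union of shifts of blocks of Π.

(c) C(Π)σ=C(Ω) for some substitution σ.

*Proof.* (a)⇒(b). Let q∈D. By 1), q=pr with p in some block B. By 2), q∈Br⊆D.

(b)⇒(c). Define σ by

> $x_B\sigma$ is $t_B$ with $y_D$ put at r whenever Br⊆D.

This makes sense because, for p∈B, the positions pr concerned belong to S. Thus these r form a minimal set of positions of $t_B$, and each determines its D.

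In C, the term $t_B$ stands at every p∈B. So by (∗), C(Π)σ is C with $y_D$ put at the positions of every shift Br⊆D. By (b), these shifts make up D. Hence C(Π)σ=C(Ω).

(c)⇒(a). Let q∈D, so that $y_D$ stands at q in C(Π)σ. By (∗), q=pr, where p lies in some block B and $y_D$ stands at r in $x_B\sigma$. Then $y_D$ stands at every position of Br in C(Π)σ=C(Ω), so Br⊆D. This proves 1). It also proves 2), because p is the only prefix of q in T. ∎

The equivalence of (a) and (c) is the main theorem of Nienhuys-Cheng and Flach, in both directions. We next check that ≥ is a partial ordering, and that the partitions account for all generalizations.

**Theorem 2.** The relation ≥ is a partial ordering on the term partitions of C. The map Π↦C(Π) is an order isomorphism onto the generalizations of C, taken up to renaming of variables and ordered by generality.

*Proof.* Reflexivity and transitivity follow from (c). Suppose Π≥Ω≥Π. By 1), each q∈S has a prefix in T, which in turn has a prefix in S. Since S is minimal, all three coincide. So S⊆T, and by symmetry S=T. Now 2) with r=⟨⟩ says that each partition refines the other. Hence Π=Ω.

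By (∗), the substitution {$x_B/t_B$} takes C(Π) to C. Conversely, let Eθ=C, and group the variable positions of E according to their variable. These positions are leaves of E, so they form a minimal set. In C, the term xθ stands at each position of x, and every variable occurrence lies inside one of these terms. We therefore have a term partition of C, and it induces E.

Finally, Π can be recovered from C(Π), whatever the names of the variables, because its blocks are their sets of positions. So the map is a bijection, and theorem 1 makes it an order isomorphism. ∎

## 4. Absorption

### 4.1 Soundness and completeness

Let C be a clause and C₁ a positive literal. The non-deterministic algorithm of Nienhuys-Cheng and Flach chooses a substitution θ₁ and a term partition of C∨~C₁θ₁, and returns the induced clause C₂. They call an algorithm sound and complete if its possible outputs are exactly the clauses C₂ with C₂θ₂=C∨~C₁θ₁ for some θ₁ and θ₂. Their algorithm has this property by theorem 2, applied to each clause C∨~C₁θ₁. Outputs with the same θ₁ are compared by theorem 1.

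### 4.2 Different choices of θ₁

The next result is their theorem 6. As in their proof, the comparison is made through the common part C. We use the standard fact that two substitutions give the same result on an expression iff they agree on its variables.

**Theorem 3.** Let C be a clause and C₁ a literal. Let C₂ be induced by a term partition Π of C∨~C₁θ₁, and let C₂′ be induced by a term partition of C∨~C₁θ₁′. Assume that each block of Π with a position in the last literal also has a position in the part C. If C₂σ=C₂′ for some substitution σ, then θ₁ and θ₁′ agree on the variables of C₁.

*Proof.* Write C₂=E∨L, where L is the last literal. By the assumption on Π, every variable of L occurs in E. Take θ₂ and θ₂′ with C₂θ₂=C∨~C₁θ₁ and C₂′θ₂′=C∨~C₁θ₁′. Then Eθ₂=C=Eσθ₂′. So θ₂ and σθ₂′ agree on the variables of E, and hence on those of L. It follows that ~C₁θ₁=Lθ₂=Lσθ₂′=~C₁θ₁′. ∎

In particular, if both partitions satisfy the assumption and C₁θ₁≠C₁θ₁′, then C₂ and C₂′ are incomparable.

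### 4.3 Related work

The study of generalization by substitution goes back to Plotkin (1970) and Reynolds (1970). Term partitions, their ordering and the equivalence of (a) and (c) are due to Nienhuys-Cheng and Flach (1991), who build on the partitions of Muggleton and Buntine (1988). The isomorphism in theorem 2 is also stated in the abstract of (Nienhuys-Cheng, 1991).

For (a)⇒(c), Nienhuys-Cheng and Flach first show that a consistent term mapping induces a clause (their theorem 1). They then extend an inverse substitution to a maximal domain, and give a criterion for a restriction of this extension to induce the same clause (their theorem 3). Finally they compose the extension for Ω with the inverse of the mapping for Π, and apply the criterion. They outline this argument and refer to (Nienhuys-Cheng, 1990) for the omitted proofs. None of these steps is needed above.

The other natural route is ordinary matching, as described for instance by Baader and Nipkow (1998). One picks p∈B and lets $x_B\sigma$ be the term at p in C(Ω). Conditions 1) and 2) must then be used to check three things:

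- p is still a position of C(Ω);
- the term found there does not depend on the choice of p;
- the two induced clauses agree at the positions of C(Π) outside T.

These checks disappear when σ is defined from the inclusions Br⊆D. That definition involves no choice of p and makes sense for any two partitions. The hypothesis is needed only once, to say that the shifts fill the blocks.

Our contribution is condition (b) together with this construction of σ. The step (c)⇒(a) is the familiar tracing of a variable occurrence through a substitution, and the arguments for theorems 2 and 3 are routine. We did not have the full text of the reports of 1990 and 1991, so our comparison is with the outline in the published paper and with the matching argument.

## 5. Conclusions

For two term partitions of the same clause, the first induces a generalization of the clause induced by the second exactly when each block of the second is a union of shifted blocks of the first. The inclusions between shifts and blocks specify the substitution. This gives a proof of the theorem of Nienhuys-Cheng and Flach, in its full strength, which uses only the definitions of position and substitution.
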